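# Ridge Regression Suffices for Corruption-Robust Offline Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nika, Mandal, Singla and Radanovic (2024) bound the Nash gap attainable from $\epsilon$-corrupted offline data in linear zero-sum Markov games with low relative uncertainty. We give one short proof of their two main rates: $\epsilon$ with clean covariates, and $\sqrt\epsilon$ under arbitrary corruption. The proof uses ridge regression on clipped rewards and needs no result from robust statistics. Some change of algorithm is necessary, because their $\sqrt\epsilon$ bound fails for the bonus they prescribe. The same example shows that no algorithm attains the linear rate they claim under arbitrary corruption.

## 1 INTRODUCTION

An offline learner depends on records that it did not produce and that may have been altered. Nika et al. (2024), henceforth NMSR, study this problem in linear zero-sum Markov games. Their main guarantees, Theorems 3 and 4, assume only *low relative uncertainty* (LRU): the data cover one Nash equilibrium and its unilateral deviations.

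Their method is Pessimistic Minimax Value Iteration (PMVI; Zhong et al., 2022) with the robust estimator SCRAM of Chen et al. (2022). The proofs import the analysis of SCRAM, which rests on semidefinite programming. To handle corrupted covariates, they also expand the inverse of a perturbed covariance matrix. This raises a question:

*Do these rates require robust regression at all?*

They do not. SCRAM makes the error scale with the noise of the responses instead of their range. For Bellman targets, the available bounds on both are about $H+\gamma$, so clipping does equally well. Our contributions are as follows (see also Table 1).

**I. One proof for both rates.** We obtain the bounds of NMSR's Theorems 3 and 4 for PMVI with ridge regression. Only the ridge parameter differs between the two settings.

**II. A necessary correction.** Theorem 4 of NMSR is false for the algorithm it names. We prove its bound for a different instance of PMVI.

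**III. Optimality of $\sqrt\epsilon$.** Under arbitrary corruption no learner improves on $\sqrt\epsilon$. Their Theorem 5, which claims a linear rate, is therefore false.

| Contamination | NMSR | This paper |
|---|---|---|
| Random positions, clean covariates | rate $\epsilon$ (Thm. 3) | same bound, no oracle (Thm. 1) |
| Arbitrary | rate $\sqrt\epsilon$ (Thm. 4) | same bound, corrected algorithm (Thm. 1) |
| Arbitrary, feature norms bounded below | rate $\epsilon$ (Thm. 5) | impossible (Thm. 2) |

*Table 1: Results under LRU coverage. We do not revisit NMSR's $\Omega(Hd\epsilon)$ lower bound or their uniform-coverage result.*

## 2 PRELIMINARIES

**Notation.** We write $\|v\|_A^2=v^\top Av$, and $\Pi_k$ for clipping to $[0,k]$. The value of a matrix game is $\operatorname{val}$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms.

### 2.1 Linear Markov Games

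The game has finite state and action sets and horizon $H$. Each triple $x=(s,a,b)$ has a known feature $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. At step $h$, the reward has mean $\phi(x)^\top\theta_h\in[0,1]$ and $\gamma^2$-subGaussian noise. The next state has law $\phi(x)^\top\mu_h(\cdot)$.

We use the standard normalization: $\|\theta_h\|_2\le\sqrt d$, and $\|\sum_s f(s)\mu_h(s)\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. For $V:\mathcal S\to[0,H-h]$, the Bellman backup $\mathbb B_hV(x)=\mathbb E[r_h+V(s_{h+1})\mid x_h=x]$ then satisfies

$$\mathbb B_hV=\phi^\top\omega_h(V)\in[0,H-h+1],\qquad \|\omega_h(V)\|_2\le H\sqrt d, \tag{1}$$

where $\omega_h(V)=\theta_h+\sum_sV(s)\mu_h(s)$.

### 2.2 Equilibria and the Suboptimality Gap

Let $V_1^{\pi,\nu}(s)$ be the expected total reward from $s$, where $\pi$ maximizes and $\nu$ minimizes. Fix a Nash equilibrium $(\pi^*,\nu^*)$ with value $V_1^*$. A pair is judged by

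$$\operatorname{SubOpt}(\widehat\pi,\widehat\nu,s)=\sup_\pi V_1^{\pi,\widehat\nu}(s)-\inf_\nu V_1^{\widehat\pi,\nu}(s)\in[0,H].$$

### 2.3 Concentration

Besides scalar subGaussian tail bounds, we use one published inequality (Tropp, 2012, Theorem 4.1). For fixed symmetric $d\times d$ matrices $A_i$ and independent uniform signs $\sigma_i$,

$$\mathbb P\Big(\big\|\textstyle\sum_i\sigma_iA_i\big\|\ge t\Big)\le 2d\exp\Big(-\dfrac{t^2}{2\|\sum_iA_i^2\|}\Big). \tag{2}$$

## 3 PROBLEM FORMULATION

A fixed behavioral policy generates $K$ independent episodes. Step $h$ of episode $\tau$ gives a clean tuple $(\tilde x_h^\tau,\tilde r_h^\tau,\tilde y_h^\tau)$, where $\tilde y_h^\tau$ is the next state. The learner sees $(x_h^\tau,r_h^\tau,y_h^\tau)$, which equals the clean tuple unless $\tau$ lies in a set $C_h$. We write $\phi_h^\tau=\phi(x_h^\tau)$ and $\tilde\phi_h^\tau=\phi(\tilde x_h^\tau)$.

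**Assumption 1 (Contamination).** The adversary sees all the clean data and is of one of two types.

- **(R)** Each $\tau$ enters each $C_h$ with probability $\epsilon$, by coin flips independent of each other and of the clean data. The adversary rewrites the rewards and next states of these tuples.
- **(S)** The adversary chooses any sets with $\sum_h|C_h|\le\epsilon KH$ and rewrites these tuples entirely.

Type (R) is the model that NMSR specify for their Theorem 3 in Appendix A.3. Type (S) is the model of their Theorem 4. Its budget may be spread unevenly over the steps.

**Assumption 2 (LRU on the clean data).** For some $c_1>0$, all $h$ and $s$, and all pairs $(\pi,\nu)$ with $\pi=\pi^*$ or $\nu=\nu^*$,

$$\sum_{\tau=1}^K\tilde\phi_h^\tau\tilde\phi_h^{\tau\top}\succeq c_1K\,\mathbb E_{\pi,\nu}\big[\phi(x_h)\phi(x_h)^\top\mid s_1=s\big].$$

Under (R), this is the same as LRU on the corrupted data.

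## 4 RESULTS UNDER LRU COVERAGE

Given a failure probability $\delta$, set

$$N=\frac{10dHK(1+\gamma)}{\delta},\qquad L=\log N,\qquad M=(H+\gamma)\sqrt{2L},$$

$$\lambda=\begin{cases}4L+\epsilon^2K/d&\text{under (R)},\\ 4L+\epsilon K&\text{under (S)},\end{cases}\qquad \beta=M\sqrt{d\lambda}.$$

We regress on a random half of the episodes and compute the bonus from the other half.

**Algorithm 1: Ridge PMVI**

1. Clip the observed rewards to $[-M,M]$. Put each $\tau$ into a set $\mathcal T$ by a fresh fair coin, and let
$$\Lambda_h=\lambda I+\sum_{\tau\in\mathcal T}\phi_h^\tau\phi_h^{\tau\top},\qquad G_h=\lambda I+\sum_{\tau\notin\mathcal T}\phi_h^\tau\phi_h^{\tau\top}.$$
2. For each $\eta\in\{\beta,2\beta,4\beta,\dots\}$ with $\eta\le K\beta$, set $\Gamma_h=\eta\|\phi\|_{G_h^{-1}}^2$ and $\underline V_{H+1}=\overline V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\underline\omega_h=\Lambda_h^{-1}\sum_{\tau\in\mathcal T}\phi_h^\tau\big(r_h^\tau+\underline V_{h+1}(y_h^\tau)\big),$$
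$$\underline Q_h=\Pi_{H-h+1}(\phi^\top\underline\omega_h-\Gamma_h),\qquad \underline V_h(s)=\operatorname{val}\underline Q_h(s,\cdot,\cdot).$$
Compute $\overline\omega_h,\overline Q_h,\overline V_h$ likewise, using $\overline V_{h+1}$ and $+\Gamma_h$. Let $(\widehat\pi_h,\nu'_h)$ and $(\pi'_h,\widehat\nu_h)$ be statewise saddle points of $\underline Q_h$ and $\overline Q_h$.
3. Return $(\widehat\pi,\widehat\nu)$ from the run that minimizes $U(\eta)=\|\overline V_1-\underline V_1\|_\infty+H\beta^2/\eta$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\epsilon\in[0,1]$, and let Assumption 1 hold. With probability at least $1-\delta$, if Assumption 2 holds, then the output of Algorithm 1 satisfies, for every $s$,*

$$\operatorname{SubOpt}(\widehat\pi,\widehat\nu,s)\lesssim HMd\sqrt{\frac{\lambda}{c_1K}}.$$

*That is, the gap is*

$$\widetilde O\left(\frac{H(H+\gamma)}{\sqrt{c_1}}\Big(\sqrt d\,\epsilon+\frac d{\sqrt K}\Big)\right)\ \text{under (R)},\qquad \widetilde O\left(\frac{H(H+\gamma)}{\sqrt{c_1}}\Big(d\sqrt\epsilon+\frac d{\sqrt K}\Big)\right)\ \text{under (S)}.$$

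The proof is in Appendix A.

**Remark 1.** These are the bounds of NMSR's Theorems 3 and 4, with logarithms suppressed as in their Table 1. We do not need their lower bound on $K$. Their statements omit $\gamma$ from the $K^{-1/2}$ term, although their oracle bound contains it. Under (S), their condition on $K$ absorbs this term into the first one. Under (R) it is unavoidable: when $\gamma=\sqrt K$, $K$ samples cannot reliably distinguish mean reward $0$ from mean reward $1$.

**Remark 2.** Step 3 serves only to avoid knowing $c_1$. If $c_1$ is known, a single run with $\eta=\beta\sqrt{c_1K/d}$ suffices, and no maximum over states is computed.

## 5 LIMITS UNDER COVERAGE ON CLEAN DATA

Theorem 4 of NMSR uses all the data, the matrix $\Lambda=I+\sum_\tau\phi^\tau\phi^{\tau\top}$ at each step, and the bonus

$$\Big(\sqrt{(1-\epsilon)K}\,\mathcal E+(\sqrt{\epsilon K}+2)H\sqrt d\Big)\|\phi\|_{\Lambda^{-1}}. \tag{3}$$

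Their estimator has norm at most $H\sqrt d$ and empirical root-mean-square error at most $\mathcal E$, where $\mathcal E\to0$ as $\epsilon\to0$ and $K\to\infty$. The problem is that the multiplier in (3) grows with $\epsilon K$ while the ridge stays equal to one.

**Theorem 2.** *Let $\epsilon=1/n$ and $K=n^3$, with $n$ large. There are two linear games with $H=1$, $d=3$, $\gamma=0$ and $\|\phi\|_2\ge1/\sqrt3$, and a product behavioral policy, for which Assumption 2 holds with $c_1=1/18$ with probability $1-o(1)$. Under (S):*

*(a) Every learner can be forced, on one of the two games, to have gap at least $\sqrt\epsilon/4$ with probability at least $1/3$. Altering rewards alone is enough.*

*(b) SCRAM-PMVI with bonus (3) can be forced to have gap at least $1/16$ with probability $1-o(1)$.*

On these games, NMSR's Theorem 5 promises $\widetilde O(1/n)$, contrary to (a). Their Theorem 4 promises $\widetilde O(n^{-1/2})$, contrary to (b). Part (a) also shows that the random positions in (R) are essential for a linear rate.

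## 6 RELATED WORK

**Corruption-robust offline RL.** The closest predecessor of NMSR is Zhang et al. (2022), who obtain a $\sqrt\epsilon$ rate in linear MDPs from a robust regression oracle. The ridge of order $\epsilon K$ is their idea. Later work on sparse MDPs (Tran et al., 2026) and preference data (Nika et al., 2026) also uses such oracles. Ye et al. (2023) use uncertainty weights, in a different model where corruption occurs during data collection.

**Robust regression.** Chen et al. (2022) remark that contaminated regression is comparatively easy when noise and range are comparable, which is the case we exploit. They also give a regression lower bound by erasing a rarely sampled direction. Theorem 2 places that device inside a game satisfying LRU.

**Pessimism.** Lemma 1 is the argument of Jin et al. (2021) and Zhong et al. (2022), reproved with an additive slack. Squared-norm bonuses appear in Luo et al. (2021), and ours is a pointwise form of the regularized pessimism of Xie et al. (2021). Selecting a policy by its estimated gap is also an existing idea; see, for example, Nika et al. (2026).

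**Dependence between steps.** The function $\underline V_{h+1}$ depends on the noise at step $h$, both through the trajectories and through the adversary. NMSR apply their oracle without accounting for this. The usual covering argument (Jin et al., 2020) costs a factor $\sqrt d$. That factor has been avoided by using separate data for each step (Zhang et al., 2022; Wagenmaker et al., 2022), or by assuming uniform coverage (Xiong et al., 2023). Two-fold splits are used for other purposes by Xiong et al. (2023) and Li et al. (2024). We use one to make the cover small.

## 7 CONCLUSION

Both LRU rates follow from a telescoping identity, a comparison of covariance matrices, and the normal equations of ridge regression. Under arbitrary corruption, the exponent of $\epsilon$ is $1/2$. We have not determined the best dependence on $d$ and $H$.

# Appendix

## A Proofs of Section 4

Set $m_h=|C_h|$ under (S), $m_h=0$ under (R), and $m_{H+1}=0$. In both cases at most $m_h$ features are altered at step $h$, and

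$$\textstyle\sum_hm_h\le H\lambda. \tag{4}$$

Expectations $\mathbb E_{\pi,\nu}$ refer to a fresh episode started at $s$. We begin with a deterministic bound on the gap.

**Lemma 1.** *Suppose that $|\phi^\top\underline\omega_h-\mathbb B_h\underline V_{h+1}|$ and $|\phi^\top\overline\omega_h-\mathbb B_h\overline V_{h+1}|$ are everywhere at most $\Gamma_h+\alpha_h$, for numbers $\alpha_h\ge0$ with sum $\alpha$. Then*

$$\operatorname{SubOpt}(\widehat\pi,\widehat\nu,s)\le\overline V_1(s)-\underline V_1(s)+2\alpha\le4\alpha+2\sum_h(\mathbb E_{\pi^*,\nu'}+\mathbb E_{\pi',\nu^*})\Gamma_h(x_h).$$

*Proof.* Let $\iota_h=\mathbb B_h\underline V_{h+1}-\underline Q_h$. By (1), clipping only moves the estimate toward $\mathbb B_h\underline V_{h+1}$, so $-\alpha_h\le\iota_h\le2\Gamma_h+\alpha_h$. For every pair $(\pi,\nu)$, telescoping gives

$$V_1^{\pi,\nu}(s)-\underline V_1(s)=\sum_h\mathbb E_{\pi,\nu}\,\iota_h(x_h)+\sum_h\mathbb E_{\pi,\nu}\big[\underline Q_h(x_h)-\underline V_h(s_h)\big].$$

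By the saddle-point property, the last sum is nonnegative if $\pi=\widehat\pi$ and nonpositive if $\nu=\nu'$. Hence

$$\inf_\nu V_1^{\widehat\pi,\nu}\ge\underline V_1-\alpha,\qquad V_1^*\le V_1^{\pi^*,\nu'}\le\underline V_1+\alpha+2\sum_h\mathbb E_{\pi^*,\nu'}\Gamma_h.$$

Symmetrically, $\sup_\pi V_1^{\pi,\widehat\nu}\le\overline V_1+\alpha$ and $V_1^*\ge\overline V_1-\alpha-2\sum_h\mathbb E_{\pi',\nu^*}\Gamma_h$. Subtracting gives both claims. ∎

Next, the ridge makes up for the features that the adversary removes.

**Lemma 2.** *With probability at least $1-\delta/2$, we have $G_h\preceq3\Lambda_h$ for all $h$, and Assumption 2 implies*

$$\sum_h\mathbb E_{\pi,\nu}\|\phi(x_h)\|^2_{G_h^{-1}}\le\frac{5dH}{c_1K}\qquad\text{whenever }\pi=\pi^*\text{ or }\nu=\nu^*.$$

*Proof.* Condition on the observed data, which fixes $W=\Lambda_h+G_h$. Put $A_\tau=W^{-1/2}\phi_h^\tau\phi_h^{\tau\top}W^{-1/2}$. Then $W^{-1/2}(\Lambda_h-G_h)W^{-1/2}=\sum_\tau\sigma_\tau A_\tau$, where the signs are the coins. Also $\sum_\tau A_\tau^2\preceq\frac1{2\lambda}\sum_\tau A_\tau\preceq\frac1{2\lambda}I$.

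By (2), the signed sum has norm at most $1/2$ for every $h$, except with probability $2dHe^{-\lambda/4}\le\delta/2$. In that case $\Lambda_h$ and $G_h$ both lie between $W/4$ and $3W/4$, so $G_h\preceq3\Lambda_h$. Moreover,

$$c_1K\,\mathbb E_{\pi,\nu}[\phi(x_h)\phi(x_h)^\top]\preceq\sum_\tau\tilde\phi_h^\tau\tilde\phi_h^{\tau\top}\preceq W+m_hI\preceq(4+m_h/\lambda)\,G_h.$$

Take the trace against $G_h^{-1}$ and sum over $h$ using (4). ∎

It remains to bound the regression errors $\underline\Delta_h=\underline\omega_h-\omega_h(\underline V_{h+1})$ and $\overline\Delta_h=\overline\omega_h-\omega_h(\overline V_{h+1})$.

**Lemma 3.** *With probability at least $1-\delta/2$, simultaneously for all $0<\eta\le K\beta$,*

$$\sum_h\big(\|\underline\Delta_h\|^2_{\Lambda_h}+\|\overline\Delta_h\|^2_{\Lambda_h}\big)\lesssim H\beta^2.$$

*Proof.* Let $E$ be the event that all clean rewards lie in $[-M,M]$, so that clipping leaves them unchanged. It fails with probability at most $2KH/N\le\delta/5$.

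Fix $h$ and drop it from the data notation. Let $V$ be $\underline V_{h+1}$ or $\overline V_{h+1}$, and let $\Delta$ be the corresponding error, which we may assume is nonzero. Every residual $e^\tau=r^\tau+V(y^\tau)-\mathbb B_hV(x^\tau)$, corrupted or not, satisfies $|e^\tau|\le2M$.

The normal equations read $\Lambda\Delta=\sum_{\mathcal T}\phi^\tau e^\tau-\lambda\omega_h(V)$. Pairing them with $u=\Delta/\|\Delta\|_\Lambda$ gives

$$\|\Delta\|_\Lambda=-\lambda u^\top\omega_h(V)+\sum_{\tau\in\mathcal T\cap C}(u^\top\phi^\tau)e^\tau+\sum_{\tau\in\mathcal T\setminus C}(u^\top\phi^\tau)e^\tau,$$

where $\lambda\|u\|_2^2+\sum_{\mathcal T}(u^\top\phi^\tau)^2=1$. We bound the three terms in turn.

**Ridge term.** By (1), it is at most $H\sqrt{d\lambda}\le\beta$.

**Corrupted tuples.** Their sum is at most $2Mf(u)$, where $f(u)=\sum_{\mathcal T\cap C}|u^\top\phi^\tau|$. Under (S), Cauchy–Schwarz gives $f(u)\le\sqrt{m_h}$.

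Under (R), condition on the clean data and $\mathcal T$, which fixes $\Lambda$. For fixed $u$ with $\|u\|_\Lambda\le1$, Hoeffding's inequality gives $f(u)\le\epsilon\sqrt K+\sqrt{dL}$, except with probability $e^{-2dL}$. This unit ball has a $1/2$-net of at most $5^d$ points. The supremum of the seminorm $f$ on the ball is at most twice its maximum on the net. So, except with probability $1/N$, we have $f(u)\le2(\epsilon\sqrt K+\sqrt{dL})\lesssim\sqrt{d\lambda}$ on the whole ball.

**Clean tuples.** Since $u$, $V$ and $C$ may depend on the noise, we take a union bound over their possible values. Condition on $\mathcal T$, on the clean episodes outside $\mathcal T$, and on all clean step-$h$ triples. Under (R), condition also on $C$. The pairs $(\tilde r^\tau,\tilde y^\tau)$, $\tau\in\mathcal T$, remain independent and follow the law of the game. The clean version $\widetilde G$ of $G_{h+1}$ is now fixed.

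Fix a candidate set $C$ and an integer $0\le k\le K$. For $z=(u,w,\kappa,Y,Z)$ with $u,w\in\mathbb R^d$, $\kappa\in\mathbb R$ and $Y,Z\in\mathbb R^{d\times k}$, put $G_z=\widetilde G+YY^\top-ZZ^\top$. Call $z$ *admissible* if its entries lie in $[-N^2,N^2]$, $G_z\succeq I$, and $\sum_{\mathcal T\setminus C}(u^\top\tilde\phi^\tau)^2\le1$. For admissible $z$, define

$$V_z(s)=\operatorname{val}\,\Pi_{H-h}\big(\phi^\top w+\kappa\|\phi\|^2_{G_z^{-1}}\big)(s,\cdot,\cdot),$$

$$X(z)=\sum_{\tau\in\mathcal T\setminus C}(u^\top\tilde\phi^\tau)\big(\tilde r^\tau+V_z(\tilde y^\tau)-\mathbb B_hV_z(\tilde x^\tau)\big).$$

For $h=H$, we take $V_z=0$ and keep only the parameter $u$.

On $E$, the sum over clean tuples equals $X(z)$ for an admissible $z$ with $k=m_{h+1}$. Indeed, take $w$ to be the estimate at step $h+1$ and $\kappa=\mp\eta$. Let the columns of $Y$ and $Z$ be the features inserted into and removed from $\widetilde G$, padded with zeros. The entry bounds hold because $\|u\|_2\le1$, $\|w\|_2\le2MK\le N^2$ and $\eta\le K\beta\le N^2$.

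For fixed admissible $z$, the variable $X(z)$ is centered and $(H+\gamma)^2$-subGaussian. Thus

$$\mathbb P\big(X(z)>M\sqrt t\big)\le N^{-t}. \tag{5}$$

On $E$, the map $X$ is $N^{O(1)}$-Lipschitz on the admissible set. This holds because $\operatorname{val}$, $\Pi$ and $\mathbb B_h$ are nonexpansive in the sup norm, and $\|G^{-1}-G'^{-1}\|\le\|G-G'\|$ for $G,G'\succeq I$. The parameter $z$ has $2d(1+k)+1$ coordinates. Choosing one admissible point in each occupied cell of a grid of mesh $N^{-O(1)}$ therefore gives $N^{O(d(1+k))}$ fixed points that approximate $X$ to within $1$.

Under (S), there are at most $N^j$ sets $C$ of size $j$. Under (R), there is one set, and we put $j=0$. Apply (5) to all these sets and points, with $t$ a large constant multiple of $d(1+j+k)$, and sum over $0\le j,k\le K$. On $E$, outside an event of probability $1/N$, the clean tuples then contribute $\lesssim M\sqrt{d(1+m_h+m_{h+1})}$.

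Adding the three bounds gives

$$\|\Delta\|^2_{\Lambda_h}\lesssim M^2d\,(\lambda+m_h+m_{h+1}).$$

Summing over $h$ with (4) proves the claim. The total failure probability is at most $\delta/5+2H/N\le\delta/2$. ∎

We can now prove Theorem 1, restated here.

**Statement.** *With probability at least $1-\delta$, Assumption 2 implies $\operatorname{SubOpt}(\widehat\pi,\widehat\nu,s)\lesssim H\beta\sqrt{d/(c_1K)}$ for every $s$.*

*Proof.* Work on the events of Lemmas 2 and 3. For any vector $\Delta$, Cauchy–Schwarz and AM–GM give

$$|\phi^\top\Delta|\le\eta\|\phi\|^2_{G_h^{-1}}+\frac{\|\Delta\|^2_{G_h}}{4\eta}\le\Gamma_h+\frac{3\|\Delta\|^2_{\Lambda_h}}{4\eta}.$$

So Lemma 1 applies with $\alpha\lesssim H\beta^2/\eta$. Since the gap is nonnegative, that lemma bounds $\overline V_1-\underline V_1$ from both sides. Together with Lemma 2, it shows that every run satisfies

$$\operatorname{SubOpt}(\widehat\pi,\widehat\nu,s)\lesssim U(\eta)\lesssim\frac{H\beta^2}{\eta}+\frac{\eta dH}{c_1K}.$$

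If $c_1K<d$, the claimed bound exceeds $H$ and is trivial. Otherwise, note that $1=\phi^\top\mu_h(\mathcal S)\le\sqrt d\,\|\phi\|_2$, so taking traces in Assumption 2 gives $c_1\le d$. Hence $\beta\sqrt{c_1K/d}$ lies in $[\beta,K\beta]$, and some $\eta$ in the grid is within a factor two of it. For that $\eta$ we have $U(\eta)\lesssim H\beta\sqrt{d/(c_1K)}$, and the selected run has no larger $U$. ∎

## B Proofs of Section 5

*Proof of Theorem 2.* There is one state. Each action pair has a label $(v,t)$ and feature $\phi(v,t)=(1,v,t)/\sqrt3$:

| | $b_1$ | $b_2$ |
|---|---|---|
| $a_+$ | $(\tfrac12,\sqrt\epsilon)$ | $(1,0)$ |
| $a_-$ | $(\tfrac12,-\sqrt\epsilon)$ | $(1,0)$ |
| $a_1$ | $(0,0)$ | $(0,1)$ |
| $a_2$ | $(-1,0)$ | $(0,1)$ |

In game $\sigma\in\{+1,-1\}$, the reward is $(2+v+\sigma t)/4$. This is a linear game with $\theta=\frac{\sqrt3}4(2,1,\sigma)$ and $\mu=(\sqrt3,0,0)$. For $\epsilon<1/4$, the pair $(a_\sigma,b_1)$ is a strict saddle point, so it is the unique equilibrium.

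The behavioral policy chooses uniformly between $a_1$ and $a_2$, and independently chooses $b_2$ with probability $\epsilon/2$. Let $F$ be the event that labels $(0,0)$ and $(-1,0)$ each occur at least $K/3$ times, and label $(0,1)$ occurs between $\epsilon K/3$ and $\epsilon K$ times. By Chebyshev's inequality, $\mathbb P(F)\to1$.

**Coverage.** We have

$$\phi(v,t)=(1+v-t)\,\phi(0,0)-v\,\phi(-1,0)+t\,\phi(0,1). \tag{6}$$

In row $a_\sigma$ and column $b_1$, the three coefficients are at most $2$, $1$ and $\sqrt\epsilon$ in absolute value. On $F$, Cauchy–Schwarz therefore gives, for these entries and every $u$,

$$(u^\top\phi)^2\le\Big(\frac4{K/3}+\frac1{K/3}+\frac{\epsilon}{\epsilon K/3}\Big)\sum_\tau(u^\top\tilde\phi^\tau)^2=\frac{18}K\sum_\tau(u^\top\tilde\phi^\tau)^2.$$

This is Assumption 2 with $c_1=1/18$.

**Part (a).** On $F$, the adversary resets every reward observed in column $b_2$ to $1/2$. The data then have the same law in both games. Since $\widehat\pi(a_+)+\widehat\pi(a_-)\le1$, there is a $\sigma$ for which $F$ and $\widehat\pi(a_\sigma)\le1/2$ hold together with probability at least $\mathbb P(F)/2\ge1/3$. Against $b_1$, every row other than $a_\sigma$ loses at least $\sqrt\epsilon/2$. Hence $\operatorname{SubOpt}\ge V_1^*-V_1^{\widehat\pi,b_1}\ge\sqrt\epsilon/4$.

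**Part (b).** On $F$, the adversary replaces every tuple in column $b_2$ by $(a_1,b_1)$ with its true reward $1/2$. All observed features now have third coordinate zero, so $\|\phi(v,t)\|_{\Lambda^{-1}}\ge|t|/\sqrt3$.

At entries with $t\ne0$, the bonus (3) is at least $\epsilon\sqrt K=\sqrt n$, while the estimate is at most $\sqrt3$. Thus $\underline Q=0$ there.

At entries with $t=0$, (6) expresses the feature as a bounded combination of the two observed ones. The data are exactly linear, so the estimation error there is $O(\mathcal E)$. Also $\|\phi\|_{\Lambda^{-1}}=O(K^{-1/2})$, so the bonus tends to zero. Therefore

$$\underline Q\longrightarrow\begin{pmatrix}0&3/4\\0&3/4\\1/2&0\\1/4&0\end{pmatrix}.$$

The limit game has value $3/10$. To secure this value against $b_1$, the policy $\widehat\pi$ must put mass at least $3/5-o(1)$ on $\{a_1,a_2\}$. In the true game, both of these rows lose at least $1/8$ against $b_1$. So the gap is at least $1/16$ for large $n$. ∎
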